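\documentclass[runningheads,10pt]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb,mathtools}
\newcommand{\shortsubsection}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\Y}{\hat{Y}}
\newcommand{\hmax}{h_{max}}

\begin{document}
\title{A Short Proof of the Decomposability of Multi-label Evaluation Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Decomposability}
\institute{}
\maketitle

\begin{abstract}
A multi-label rule learner has to choose among exponentially many heads for
each rule body. Rapp, Loza Menc\'ia and F\"urnkranz observed that for
micro-averaged precision, recall, Hamming accuracy and F-measure it suffices
to inspect one label at a time. These measures are decomposable: a head is
optimal exactly when each of its label attributes is optimal on its own. We
prove this for all four measures by a single argument of a few lines. Once the
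denominator is cleared, the amount by which a head misses the optimum is a sum
of non-negative terms, one for each label attribute.
\end{abstract}

\section{Introduction}

In multi-label classification (MLC) an instance may carry several labels at
once, as a photograph may show both a beach and a sunset. A rule can express
such a co-occurrence by predicting several labels in its head. The price is
that a learner must find the best of exponentially many heads whenever it
considers a new body.

Rapp, Loza Menc\'ia and F\"urnkranz~\cite{rapp18} formulated two properties of
evaluation measures that allow this search to be pruned,
\emph{anti-monotonicity} and the stronger \emph{decomposability}. Their main
result is that micro-averaged precision, Hamming accuracy, recall and F-measure
are decomposable and that subset accuracy is anti-monotonic
\cite[Theorems~1--4 and Lemma~1]{rapp18}.\footnote{Numbers of statements and
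equations refer to the arXiv version of~\cite{rapp18}.} Each measure receives
its own proof. The most involved is the one for the F-measure, which builds on
the results for precision and recall and compares the optimal values of three
different measures.

The contribution of this work is one short proof of all four decomposability
statements (Section~\ref{sec:properties}). It applies the classical
linearization of a ratio at its optimal value \cite{jagannathan66,dinkelbach67}
to a head and to each of its label attributes. It needs no auxiliary lemma and
no case distinction. Anti-monotonicity, including that of subset accuracy,
takes a few more lines. Section~\ref{sec:algorithm} illustrates the resulting
search with an example, which also shows that one step of the original proof
for the F-measure is invalid.

\section{Preliminaries}
\label{sec:preliminaries}

We use the setting of~\cite{rapp18}. There are $n$ labels
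$\lambda_1,\dots,\lambda_n$ and $m$ training examples, and each label is known
to be present or absent in each example.

\subsection{Multi-label rule learning}

A \emph{label attribute} is an assignment $\hat{y}_i=1$ or $\hat{y}_i=0$, which
predicts that $\lambda_i$ is present or absent. We fix a non-empty set $U$ of
admissible label attributes, for instance all of them or only the positive
ones. A \emph{head} $\Y$ is a non-empty subset of $U$ with at most one
attribute per label. The rule $\Y\leftarrow B$ applies the attributes in $\Y$
to the examples that are \emph{covered} by its body $B$, i.e., that satisfy it.
Predictions are \emph{partial}: the rule is silent about the other labels.

Throughout, $B$ is fixed and covers at least one example. We write $h(\Y)$ for
the performance of $\Y\leftarrow B$ and identify $u\in U$ with the single-label
head $\{u\}$.

\subsection{Bipartition evaluation functions}

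An attribute $u$ and an example $j$ determine an atomic confusion matrix
$C_u^j$, which has one entry $1$ and three entries $0$. A covered example is a
true positive ($TP$) if $u$ is correct for it and a false positive ($FP$)
otherwise. An uncovered example is a false negative ($FN$) if the label of $u$
is present and a true negative ($TN$) otherwise.

\subsubsection{Aggregation and averaging}

\emph{Micro-averaging} evaluates a head by means of the four entries
$TP$, $FP$, $FN$, $TN$ of the matrix
\begin{equation}\label{eq:micro}
C(\Y)\coloneqq\sum_{u\in\Y}\sum_{j=1}^{m}C_u^j .
\end{equation}
As in \cite[Eqs.~(8)--(11)]{rapp18}, only the labels in the head are
counted.\footnote{This is essential. Take a single, covered example with two
labels, both present. If a label outside the head were counted as $FN$, no
single-label head would have Hamming accuracy above $\frac12$, whereas
predicting both labels would give $1$.}
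We call a real function $f$ on heads \emph{additive} if
$f(\Y)=\sum_{u\in\Y}f(u)$ for every head $\Y$. By~\eqref{eq:micro}, every linear
combination of $TP$, $FP$, $FN$ and $TN$ is additive.

\subsubsection{Multi-label evaluation functions}

We consider the following measures.
\begin{itemize}
\item \textbf{Precision and recall:}
\begin{equation}\label{eq:prec}
h_{prec}\coloneqq\frac{TP}{TP+FP},\qquad h_{rec}\coloneqq\frac{TP}{TP+FN}.
\end{equation}
\item \textbf{Hamming accuracy:}
\begin{equation}\label{eq:hamm}
h_{hamm}\coloneqq\frac{TP+TN}{TP+FP+TN+FN}.
\end{equation}
\item \textbf{F-measure:} For $\beta\in[0,\infty]$ let
$\alpha=\beta^2/(1+\beta^2)$, with $\alpha=1$ for $\beta=\infty$. Then
\begin{equation}\label{eq:F}
h_F\coloneqq\left(\frac{\alpha}{h_{rec}}+\frac{1-\alpha}{h_{prec}}\right)^{-1}
=\frac{TP}{TP+\alpha\,FN+(1-\alpha)\,FP},
\end{equation}
where, as usual, the last expression is the definition if $TP=0$.
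\item \textbf{Subset accuracy:} This measure is averaged over examples. For
partial predictions it takes the form \cite[Eq.~(10)]{rapp18}
\begin{equation}\label{eq:acc}
h_{acc}(\Y)\coloneqq\frac1m\,
\Bigl|\bigl\{\,j : TP_u^j+TN_u^j=1\text{ for all }u\in\Y\,\bigr\}\Bigr|.
\end{equation}
\end{itemize}
Since $B$ covers an example, $TP+FP>0$. Hence all denominators of the ratios of
counts in \eqref{eq:prec}--\eqref{eq:F} are positive, except possibly that of
recall (equivalently, of $h_F$ with $\beta=\infty$). For recall we assume, as is
implicit in~\cite{rapp18}, that its values are defined.
Remark~\ref{rem:zero} treats the remaining case.

\section{Properties of multi-label evaluation measures}
\label{sec:properties}

Given an evaluation function $h$, let $\hmax\coloneqq\max_{\Y}h(\Y)$, where the
maximum ranges over all heads, including the single-label ones. A head is
\emph{optimal} if it attains $\hmax$. The following two properties are those
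of \cite[Definitions~1 and~2]{rapp18}.

\begin{definition}[Anti-monotonicity]
The function $h$ is \emph{anti-monotonic} if, for all heads
$\Y_p\subset\Y_s\subset\Y_a$,
\[
h(\Y_s)<h(\Y_p)\ \Longrightarrow\ h(\Y_a)<\hmax .
\]
\end{definition}

\begin{definition}[Decomposability]
The function $h$ is \emph{decomposable} if, for every head $\Y$,
\[
h(\Y)=\hmax\ \Longleftrightarrow\ h(u)=\hmax\text{ for all }u\in\Y .
\]
\end{definition}

The original definition also demands that $h(\Y)<\hmax$ if and only if
$h(u)<\hmax$ for some $u\in\Y$. As $h\le\hmax$, this is the same equivalence
with both sides negated.

\begin{theorem}\label{thm:dec}
Micro-averaged precision, recall, Hamming accuracy and F-measure, for every
$\beta\in[0,\infty]$, are decomposable.
\end{theorem}

\begin{proof}
By \eqref{eq:prec}--\eqref{eq:F}, each measure has the form $h=N/D$, where $N$
and $D$ are additive and $D>0$. Define the \emph{slack} of a head as
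\begin{equation}\label{eq:slack}
s(\Y)\coloneqq\hmax\,D(\Y)-N(\Y)=D(\Y)\,\bigl(\hmax-h(\Y)\bigr).
\end{equation}
The first expression shows that $s(\Y)=\sum_{u\in\Y}s(u)$. The second shows that
$s$ is non-negative and vanishes exactly on the optimal heads. A sum of
non-negative numbers is zero if and only if every term is zero. Thus $\Y$ is
optimal if and only if every $u\in\Y$ is optimal. \qed
\end{proof}

\begin{theorem}\label{thm:anti}
Subset accuracy and all decomposable functions are anti-monotonic.
\end{theorem}

\begin{proof}
Let $\Y_p\subset\Y_s\subset\Y_a$ and $h(\Y_s)<h(\Y_p)$, so that
$h(\Y_s)<\hmax$. For subset accuracy, enlarging the head can only shrink the
set in~\eqref{eq:acc}, hence $h(\Y_a)\le h(\Y_s)<\hmax$. If $h$ is
decomposable, then $\Y_s$ contains an attribute that is not optimal. So does
$\Y_a$, hence $h(\Y_a)<\hmax$. \qed
\end{proof}

Together, these two theorems contain Theorems~1--4 and Lemma~1
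of~\cite{rapp18}.

\begin{remark}\label{rem:zero}
If recall takes the form $0/0$ for some heads, Theorem~\ref{thm:dec} holds
with the convention $0/0=1$. Indeed, such a head has slack $0$ and is optimal,
because recall never exceeds $1$, so the proof applies unchanged. With the
convention $0/0=0$ the statement is false. For a single, covered example with
label vector $(1,0)$, the head $\{\hat{y}_1=1,\hat{y}_2=1\}$ has recall $1$,
while $\{\hat{y}_2=1\}$ has recall $0/0$.
\end{remark}

\section{Algorithm for finding the best head}
\label{sec:algorithm}

Theorem~\ref{thm:dec} justifies the search used in~\cite{rapp18}. An optimal
head exists and its attributes are optimal, so $\hmax=\max_{u\in U}h(u)$. One
therefore evaluates the at most $2n$ single-label heads and keeps the best
ones. The optimal heads are exactly the non-empty sets of these attributes that
mention no label twice.

\shortsubsection{Example}
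Let $B$ cover four of eight examples, let $U$ consist of the positive
attributes $u_1,u_2,u_3$ of three labels, and use the F-measure with $\beta=1$.
For the counts in Table~\ref{tab:example} we obtain $\hmax=\frac23$. The optimal
heads are $u_1$, $u_2$ and $\{u_1,u_2\}$. The last of these is optimal neither
for precision nor for recall.

\begin{table}[ht]
\centering
\caption{Counts, performances and slack for the F-measure with $\beta=1$.}
\label{tab:example}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{c|ccc|ccc|c}
Head & $TP$ & $FP$ & $FN$ & $h_{prec}$ & $h_{rec}$ & $h_F$ & $s$\\
\hline
$u_1$             & 4 & 0 & 4 & $1$   & $1/2$ & $2/3$  & $0$\\
$u_2$             & 2 & 2 & 0 & $1/2$ & $1$   & $2/3$  & $0$\\
$u_3$             & 2 & 2 & 2 & $1/2$ & $1/2$ & $1/2$  & $2/3$\\
\hline
$\{u_1,u_2\}$     & 6 & 2 & 4 & $3/4$ & $3/5$ & $2/3$  & $0$\\
$\{u_1,u_2,u_3\}$ & 8 & 4 & 6 & $2/3$ & $4/7$ & $8/13$ & $2/3$
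\end{tabular}
\end{table}

The derivation in \cite[Eq.~(13)]{rapp18} infers that a single-label head which
is optimal for the F-measure has equal precision and recall. The heads $u_1$
and $u_2$ show that this inference fails. The theorem itself is correct, as the
proof above shows.

\section{Related work}
\label{sec:related}

The definitions, the statements and the search procedure are due to Rapp, Loza
Menc\'ia and F\"urnkranz~\cite{rapp18}. They are reviewed by Loza Menc\'ia et
al.~\cite{loza18} and used by Klein et al.~\cite{klein19}, who relax the pruning
in favor of larger heads. Klein et al.\ write the F-measure as a ratio of
counts, as in~\eqref{eq:F}, but take its decomposability as known. We are not
aware of a published proof that differs from the original one. Rapp's
dissertation~\cite{rapp22} is devoted to multi-label rule learning, but we were
unable to consult its full text.

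The closest earlier argument is the one for recall in \cite[Lemma~1]{rapp18}.
It cites the mediant inequality, by which a ratio of sums lies between the
smallest and the largest of the individual ratios. That inequality, supplemented
by its equality case, could also be applied to~\eqref{eq:F}. The slack argument
is closely related. It proves the required equality case directly and gives
both directions of decomposability at once, without first bounding a head by
its single-label heads.

Replacing a ratio $N/D$ by $N-qD$, with $q$ the optimal value, is a standard
device of fractional programming that we take from
Jagannathan~\cite{jagannathan66} and Dinkelbach~\cite{dinkelbach67}. Maximizing
such a ratio over subsets is known as hyperbolic 0--1
programming~\cite{hansen91}. In classification, Puthiya Parambath et
al.~\cite{parambath14,parambath15} use the linearization to reduce the
optimization of F-measures, including the micro-averaged one, to cost-sensitive
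learning. Mohri and Zhong~\cite{mohri26} use it for general linear-fractional
multi-label metrics. What we add is the observation that the same linearized
function tests a head and its single-label heads for optimality, which makes
decomposability immediate.

\section{Conclusions}
\label{sec:conclusions}

We derived the four decomposability results of~\cite{rapp18} from the
additivity and non-negativity of the slack~\eqref{eq:slack}. In this form the
F-measure is no harder than precision. The proof uses only that the measure is
a ratio of additive functions with a positive denominator. It therefore also
covers the micro-averaged Jaccard index $TP/(TP+FP+FN)$, as well as the variants
of all these ratios in which examples or labels carry positive weights.

\end{document}
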